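# RankGuard: Minimax-Optimal Smoothing for 3D Point Clouds with an Earth Mover Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

PointGuard certifies a point cloud classifier against added, deleted and modified points by voting over random subsamples. Its certificate is tight for subsampling, which leaves open whether subsampling is the right way to randomize.

We answer this question, up to constant factors, in a margin model. A task consists of $K$ labelled shapes in the unit cube, and differently labelled shapes are at earth mover's distance at least $\Delta$. A test cloud consists of $n$ independent points from one shape. The smoothing distribution is chosen before the task, the base classifier is fitted to the task, and label probabilities are known up to a fixed slack. We assume that $\ln K$ lies between a large constant and a small multiple of $\Delta^{-3}$, and that $n$ exceeds a large multiple of what is needed, in the worst case, to classify without an attack.

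In this model, the worst-case certified perturbation size of PointGuard is $\Theta(n\Delta^2/(\ln K)^{1/3})$. We propose RankGuard, which numbers the points within each voxel of a multiscale grid and subsamples the pairs (voxel, number). It certifies $\Theta(n\Delta/(\ln K)^{2/3})$ points. We then prove that no smoothing distribution, with any output space, does better by more than a constant factor. We also determine the optimal rate in every dimension $d\ge5$, where a second obstruction appears.

## 1. Introduction

A few well-placed points can change the prediction of a point cloud classifier [3]. PointGuard, due to Liu, Jia and Gong [1], gives a provable defense. It classifies random $k$-point subsets of an $n$-point cloud and returns the most frequent label. A vote with a constant lead then survives about $n/k$ additions, deletions or modifications.

Robustness is therefore limited by the number of random points needed to recognize a shape. The tightness theorem of [1] does not say whether this limit is real, because it fixes the sampler and varies only the classifier. A smoothing scheme could instead release noisy histograms, correlated samples or sketches. We ask how large a perturbation *any* scheme can certify while keeping enough information to classify.

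**Our work:** We consider tasks with $K$ shapes in $[0,1)^d$ and earth mover margin $\Delta$, and write $H=\ln K$. As in PointGuard, the scheme may be tuned to a few parameters but does not know the shapes. The table gives the certified perturbation size that can be guaranteed on all such tasks. Entries are up to constants, for independent sample points, a fixed slack in the label probabilities, and the parameter range (1) below.

| | PointGuard | RankGuard, and the best of all schemes |
|---|---|---|
| $d=3$ | $n\Delta^2/H^{1/3}$ | $n\Delta/H^{2/3}$ |
| $d\ge5$ | $n\Delta^2/H^{1-2/d}$ | $\min\{n\Delta/H^{1-1/d},\ n^{1+2/d}\Delta^2/H\}$ |

For example, take $d=3$, $K$ a large constant, and $\Delta$ a large multiple of $n^{-1/2}$. PointGuard then guarantees $O(1)$ points, while RankGuard guarantees $\Omega(\sqrt n)$.

Within this model, our contributions are:

- We give a smoothing scheme whose certificate has the same form as PointGuard's, and whose guarantee in 3D is linear rather than quadratic in the margin.
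- We prove a matching limit for all smoothing schemes and all base classifiers. For $d=4$ the match is up to a factor $\log^3 n$.
- We determine the rate of PointGuard itself.

The results are theoretical, and we report no experiments.

## 2. Background and Related Work

**Point perturbation attacks:** A cloud is a finite multiset in $[0,1)^d$. Following [1], let $\eta(T,T^*)=\max\{|T|,|T^*|\}-|T\cap T^*|$ and $\Gamma(T,r)=\{T^*:\eta(T,T^*)\le r\}$. This ball contains everything reachable by $r$ additions, deletions or modifications.

**Existing certified defenses:** PointGuard is a form of randomized smoothing [4] and is related to randomized ablation [5]. PointCert [2] votes over hash buckets and obtains deterministic certificates. Tightness results in this line, including recent ones for poisoning [6], concern a given mechanism. The limits on smoothing in [7, 8] concern additive noise and $\ell_p$ attacks.

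**Private data release:** A differentially private release can serve as a smoothing scheme. The private measures of [9] approximate an entire cloud in earth mover's distance. Used in this way, they certify about $n\Delta^d$ points, up to logarithms, which is the endpoint $H\approx\Delta^{-d}$ of our rate. Private hypothesis selection [10] handles $K$ hypotheses, but its mechanism depends on them.

**Tools that we borrow:** Bounding earth mover's distance by nested grids is standard [12, 13]. Sampling beneath the graph of a histogram underlies consistent weighted sampling [14]. Exact probability queries are known to allow testing at distance $\varepsilon$ with $O(1/\varepsilon)$ queries [11], and our ranks act as a stable substitute for such queries. Our base classifier is a tournament in the style of [15].

The impossibility proof uses Paninski's paired cells [16] and the reduction of bounded likelihood ratios to randomized response [17]. Its use of noise on the cube resembles lower bounds for hashing [18]. We use the Hoeffding, Bernstein and bounded-differences inequalities in their standard forms [20].

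## 3. Our RankGuard

### 3.1 Building RankGuard

A *smoothing scheme* is a Markov kernel $S$ from clouds to a standard Borel space. We write $S(T)$ both for the random output and for its law. A *base classifier* $f$ is a possibly randomized map from outputs to labels. The label probabilities are $p_i(T)=\Pr(f(S(T))=i)$, and the smoothed classifier is $g(T)=\arg\max_i p_i(T)$.

At level $\ell$, divide the cube into $2^{d\ell}$ voxels of side $2^{-\ell}$. Let $N_v(T)$ be the number of points in voxel $v$. The *tokens* of level $\ell$ are
$$\mathcal L_\ell(T)=\{(v,u): v\text{ is a voxel of level }\ell,\ u\in\{1,\dots,N_v(T)\}\}.$$
We call $u$ the *rank* of the token.

Given rates $q_1,\dots,q_L\in[0,1]$, RankGuard keeps each token of level $\ell$ independently with probability $q_\ell$ and outputs the kept tokens. Put $q=\sum_\ell q_\ell$. An $n$-point cloud yields $qn$ tokens on average, so $qn$ plays the role of PointGuard's $k$.

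To see why ranks help, suppose a voxel holds either $N$ or $(1+\gamma)N$ points. Plain samples must detect a small change in frequency, which takes about $\gamma^{-2}$ of them. A single rank above $N$ decides the matter, and one appears after about $\gamma^{-1}$ tokens.

### 3.2 Deriving the Certified Perturbation Size

**Certified perturbation size:** Revealing ranks does not change the form of the certificate.

**Theorem 1 (Certified Perturbation Size).** *For RankGuard with any base classifier, any label $i$ and any $T^*\in\Gamma(T,r)$,*
$$|p_i(T^*)-p_i(T)|\le 1-\prod_\ell(1-q_\ell)^r\le rq .$$
*Hence, if $p_y(T)\ge\underline{p_y}$ and $\max_{i\ne y}p_i(T)\le\overline p_e$, then $g(T^*)=y$ whenever $rq<(\underline{p_y}-\overline p_e)/2$.*

*Proof.* See Appendix A. ∎

**Comparing schemes:** A *shape* is a probability measure on $[0,1)^d$. A *scan* of it consists of $n$ independent points. Let $W_1$ be earth mover's distance for the sup norm. A *$(K,\Delta)$-task* consists of shapes $P_1,\dots,P_K$ and labels $y_1,\dots,y_K$, with $W_1(P_i,P_j)\ge\Delta$ whenever $y_i\neq y_j$.

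We say that $(S,f)$ *certifies $y$ for $T$ at size $r$ with slack $\delta$* if every base classifier $h$ with $\Pr(h(S(T))=y)\ge p_y(T)-\delta$ satisfies
$$\Pr(h(S(T^*))=y)>1/2\quad\text{for all }T^*\in\Gamma(T,r).$$
For two classes this is the tight Neyman–Pearson certificate, computed separately for each $T$. For more classes it is a sufficient condition. Our impossibility results use two classes.

The *certified accuracy* $CA_r$ is the probability that $y_i$ is certified at size $r$ for a scan of $P_i$, where $i$ is uniform. The *worst-case certified size* of a scheme is the largest $r$ such that every $(K,\Delta)$-task has a base classifier with $CA_r\ge1-\delta$.

The slack models Monte Carlo estimation. Consider a two-class procedure that sees only $T$ and the labels of $N$ draws, and that issues a false certificate with probability at most $\alpha$ for every base classifier. If our condition fails, it fails for some $h$ whose label probability is within $\delta$ of $p_y(T)$. The procedure then certifies $f$ with probability at most $\alpha+N\delta$.

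Fix $d\ge3$ and $\delta\in(0,1/10]$. Constants $c,C>0$, and those hidden in asymptotic notation, depend only on $d$ and $\delta$. Put $H=\ln K$ and $\varepsilon=\Delta H^{1/d}$. For a sufficiently large $A=A(d,\delta)$, we assume
$$A\le H\le \Delta^{-d}/A,\qquad n\ge AH/\varepsilon^2. \tag{1}$$
In particular, $\varepsilon\le A^{-1/d}$. Up to its constant, the condition on $n$ is necessary even without an attack (Appendix D). Define
$$k^*=\frac{H}{\varepsilon}+\frac{H}{\Delta^2n^{2/d}}.$$

**Overview of our derivation:** Two distant shapes have different histograms at some level. At levels with at most $H$ voxels, the largest sampled ranks estimate the whole histogram. At finer levels we compare shapes in pairs, using only the ranks near the two predicted counts. Random fluctuations of the counts widen these windows and produce the second term of $k^*$.

**Theorem 2 (Guarantee of RankGuard).** *Assume (1) and $d\ne4$. There are $L$ and rates, depending only on $d,\delta,n,\Delta,K$, such that every $(K,\Delta)$-task has a base classifier with*
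$$CA_r\ge1-\delta\quad\text{for } r=\lfloor cn/k^*\rfloor .$$
*For $d=4$ the same holds with $k^*\log^3n$ in place of $k^*$. The guarantee holds for each shape separately. It persists for scans of any measure whose level-$L$ histogram is within $\ell_1$ distance $\Delta/8$ of that shape's.*

*Proof.* See Appendix B. ∎

The last clause covers infinite families of shapes, with $K$ the size of a cover of their voxel histograms.

For the converse, we show that a certificate forces the *common part* of $S(T)$ and $S(T^*)$ to vote for the true label. Hypercontractivity then shows that, under a suitable random attack, this common part is nearly uncorrelated with the label.

**Theorem 3 (Tightness over All Smoothing Schemes).** *Assume (1). For every smoothing scheme, which may depend on $d,\delta,n,\Delta,K$, there is a two-class $(K,\Delta)$-task on which every base classifier has*
$$CA_r\le \tfrac12+\delta\quad\text{for all } r\ge Cn/k^*.$$
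*This holds even if the certificate need only cover point modification attacks.*

*Proof.* See Appendix C. ∎

Condition (1) gives $\Delta^2n^{2/d}\ge\varepsilon^{2-4/d}$. For $d\le4$, the first term of $k^*$ therefore dominates.

**Corollary 1 (Three-Dimensional Points).** *Under (1) with $d=3$, the best worst-case certified size over all smoothing schemes is $\Theta(n\Delta/H^{2/3})$. RankGuard attains it.*

**Corollary 2 (Points with Extra Features).** *Under (1) with $d\ge5$, it is $\Theta(\min\{n\Delta/H^{1-1/d},\,n^{1+2/d}\Delta^2/H\})$. RankGuard attains it.*

### 3.3 Computing the Certified Perturbation Size

One pass per level computes the voxel counts. We then draw $N$ token samples, classify them, and obtain confidence bounds $\underline{p_y}$ and $\overline p_e$ from the vote counts, as in [1]. We abstain if $\underline{p_y}\le\overline p_e$. Otherwise we return the largest integer below $(\underline{p_y}-\overline p_e)/(2q)$.

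Appendix B uses $L=O(\log(1/\Delta))$ levels. Raising every rate to the largest one loses at most a factor $L$, since the base classifier can discard the surplus tokens at random. A single sampling rate thus suffices up to that factor.

## 4. Comparison with PointGuard

Let $k_{\rm PG}=H/\varepsilon^2=H^{1-2/d}/\Delta^2$.

**Theorem 4 (Rate of PointGuard).** *Assume (1).*

*(a) For a suitable $k=\Theta(k_{\rm PG})$, every $(K,\Delta)$-task has a base classifier for which PointGuard has $CA_r\ge1-\delta$ at $r=\lfloor cn/k_{\rm PG}\rfloor$.*

*(b) There is a two-class $(K,\Delta)$-task on which PointGuard has $CA_r\le1/2+\delta$ for every $k$, every base classifier and every $r\ge Cn/k_{\rm PG}$.*

*(c) If also $H\ge A\ln(1/\Delta)$ and $n\ge Ak_{\rm PG}^2$, then (b) holds even when PointGuard certifies with zero slack.*

*Proof.* See Appendix D. ∎

In 3D, RankGuard therefore gains a factor $\Theta(1/\varepsilon)$. Where PointGuard needs $k_{\rm PG}$ points, RankGuard needs $\Theta(\sqrt{k_{\rm PG}\ln K})$ tokens. The two rates meet when $H$ is of order $\Delta^{-3}$, and there Theorem 3 shows that subsampling is optimal.

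## 5. Conclusion

For tasks with an earth mover margin in the range (1), and certificates with fixed slack, we found the optimal worst-case rate of randomized smoothing against point perturbations for $d=3$ and $d\ge5$. Subsampling points falls short of it when $\varepsilon$ is small, and subsampling ranked voxels attains it.

Our base classifier is built from the shapes, and our constants are not optimized. Whether a trained network realizes the gain remains to be tested. Theorem 3 does not restrict schemes designed for one particular task, or certificates that inspect the classifier.

## Appendix A. Proof of Theorem 1

Each of $T$ and $T^*$ has at most $r$ points outside the other. So at every level, each of $\mathcal L_\ell(T)$ and $\mathcal L_\ell(T^*)$ has at most $r$ tokens outside the other.

Let $\nu$ be the law of the sample drawn from the common tokens, and let $\pi=\prod_\ell(1-q_\ell)^r$. For either cloud, no other token is kept with probability at least $\pi$, independently of the common tokens. Thus $S(T)\ge\pi\nu$ and $S(T^*)\ge\pi\nu$ as measures. Their total variation distance is at most $1-\pi\le rq$, and both claims follow. ∎

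## Appendix B. Proof of Theorem 2

We choose a large constant $B=B(d,\delta)$ first, and $A$ afterwards.

**Splitting the margin across levels:** Put
$$L=\lceil\log_2(2/\Delta)\rceil,\qquad \ell_0=\lfloor(\log_2H)/d\rfloor,\qquad \ell_1=(\log_2n)/d.$$
By (1), $1\le\ell_0<L$ and $\ell_0\le\ell_1$. Levels $1\le\ell\le\ell_0$ are *coarse*, and levels $\ell_0<\ell\le L$ are *fine*. Let $D_\ell(P,Q)=\sum_v|P(v)-Q(v)|$, summed over the voxels of level $\ell$. This is nondecreasing in $\ell$.

For a 1-Lipschitz function $\phi$, let $\phi_\ell(x)$ be its value at the centre of the level-$\ell$ voxel containing $x$. Then $\phi_0$ is constant, $|\phi_\ell-\phi_{\ell-1}|\le2^{-\ell-1}$, and $|\phi-\phi_L|\le2^{-L-1}$. Kantorovich duality gives
$$W_1(P,Q)\le2^{-L}+\sum_{\ell=1}^L2^{-\ell-1}D_\ell(P,Q).$$
So differently labelled shapes satisfy $\sum_\ell2^{-\ell}D_\ell\ge\Delta$.

For fine levels define
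$$a_\ell=2^{-(\ell-\ell_0)/8}+2^{-|\ell-\ell_1|/8}+\frac{\mathbb I(\ell\le\ell_1)}{\ell_1},\qquad \varepsilon_\ell=\frac{a_\ell2^\ell\Delta}{80}.$$
Then $\sum_\ell a_\ell\le40$. Since $2^{\ell_0}\ge H^{1/d}/2$,
$$\varepsilon_\ell\ge2^{7(\ell-\ell_0)/8}\,\varepsilon/160. \tag{2}$$
Call two shapes *finely separated* if $D_\ell\ge\varepsilon_\ell$ at some fine level. Differently labelled shapes that are not finely separated satisfy
$$D^{\rm co}(P,Q):=\sum_{\ell\le\ell_0}2^{-\ell}D_\ell(P,Q)\ge\Delta/2. \tag{3}$$

**Choosing the rates:** Let $\lambda_\ell=\min\{1,\sqrt{2^{d\ell}/n}\}$, and set
$$nq_\ell=\begin{cases}B\,2^{\ell-\ell_0}H/\varepsilon,&\ell\le\ell_0,\\ BH\,(1/\varepsilon_\ell+\lambda_\ell/\varepsilon_\ell^2),&\ell>\ell_0.\end{cases}$$
By (2), each value is $O(BH/\varepsilon^2)$, so $q_\ell\le1$ for large $A$. The coarse levels and the terms $BH/\varepsilon_\ell$ sum to $O(H/\varepsilon)$. It remains to bound $\sum_\ell\lambda_\ell/\varepsilon_\ell^2$.

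For $d=3$, condition (1) gives $\lambda_\ell\le2^{3(\ell-\ell_0)/2}\varepsilon$. By (2), the terms are $O(2^{-(\ell-\ell_0)/4}/\varepsilon)$, and their sum is $O(1/\varepsilon)$.

For $d\ge4$, write
$$\frac{\lambda_\ell}{\varepsilon_\ell^2}=\frac{6400}{\Delta^2n^{2/d}}\cdot\frac{\lambda_\ell4^{\ell_1-\ell}}{a_\ell^2}.$$
If $d\ge5$ or $\ell>\ell_1$, then $\lambda_\ell4^{\ell_1-\ell}\le2^{-|\ell-\ell_1|/2}$. The last fraction is then at most $2^{-|\ell-\ell_1|/4}$, which is summable. If $d=4$, each level $\ell\le\ell_1$ has last fraction at most $\ell_1^2$.

Hence $nq\le Ck^*$ for $d\ne4$, and $nq\le Ck^*\log^3n$ for $d=4$.

From now on, the scan is drawn from a measure $P'$ with $D_L(P',P)\le\Delta/8$, where $P$ is a shape of the task. Probabilities include both the scan and the token sample.

**Estimating the coarse histograms:** Let $n\hat P(v)$ be the largest kept rank in $v$, or $0$ if none is kept. For an integer $j\ge1$, the event $N_v-n\hat P(v)\ge j$ requires missing the top $j$ ranks. It has probability at most $(1-q_\ell)^j$, so $\mathbb E|N_v-n\hat P(v)|\le1/q_\ell$.

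Also $\mathbb E|N_v/n-P'(v)|\le\sqrt{P'(v)/n}$. By Cauchy–Schwarz, $d\ge3$ and (1),
$$\mathbb E\,D^{\rm co}(\hat P,P')\le\sum_{\ell\le\ell_0}\Big(\frac{2^{(d-1)\ell}}{nq_\ell}+\frac{2^{(d/2-1)\ell}}{\sqrt n}\Big)\le\frac{2\Delta}B+\frac{4\Delta}{\sqrt A}.$$
Since $D^{\rm co}(P',P)\le\Delta/8$, Markov's inequality gives
$$\Pr\big(D^{\rm co}(\hat P,P)\ge\Delta/4\big)\le16/B+32/\sqrt A. \tag{4}$$

**Testing a finely separated pair:** Suppose $D:=D_\ell(P,Q)\ge\varepsilon_\ell$ at a fine level $\ell$. For each voxel $v$ of that level, let $x_v\le z_v$ be the two numbers $P(v),Q(v)$, and let $\sigma_v$ be the sign of $P(v)-Q(v)$. Define the window of ranks
$$I_v=\{u\ge1:\ (n-1)x_v-2\sqrt{nz_v}\le u-1\le(n-1)z_v+2\sqrt{nz_v}\}.$$
Let $w_v(N)=|I_v\cap\{1,\dots,N\}|$, and put
$$\Psi=\sum_v\sigma_vw_v(N_v),\qquad\Phi=\sum_vw_v(N_v).$$

For $t\in[x_v,z_v]$, Chebyshev's inequality gives
$$\frac{d}{dt}\mathbb E\,w_v(\mathrm{Bin}(n,t))=n\Pr\big(\mathrm{Bin}(n-1,t)+1\in I_v\big)\ge\frac{3n}4 .$$
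Integrating and summing over $v$ yields $\mathbb E_P\Psi-\mathbb E_Q\Psi\ge3nD/4$.

We have $|I_v|\le n(z_v-x_v)+4\sqrt{nz_v}+1$. Treating $nz_v\ge1$ and $nz_v<1$ separately, we obtain under either shape
$$\mathbb E\,w_v(N_v)\le\min\{|I_v|,nz_v\}\le n(z_v-x_v)+5\sqrt{nz_v}.$$
Since $\sum_vz_v\le2$ and $\Phi\le n$, it follows that $\mathbb E\Phi\le nD+8n\lambda_\ell$ under either shape.

Let $\hat\Psi$ be $1/q_\ell$ times the sum of $\sigma_v$ over kept tokens $(v,u)$ with $u\in I_v$. The test declares $P$ the winner if $\hat\Psi$ exceeds the midpoint of $\mathbb E_P\Psi$ and $\mathbb E_Q\Psi$, and declares $Q$ the winner otherwise. There are three sources of error.

1. Replacing one point changes $\Psi$ and $\Phi$ by at most 2. Coupling the voxels of the points shows that their means under $P'$ and $P$ differ by at most $n\Delta/8$. This is at most $nD/16$, because $D\ge\Delta H^{1/d}/160$ and $H\ge A$.
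2. By bounded differences, both statistics are within $nD/8$ of their means, except with probability $4e^{-nD^2/128}$. In that case $\Phi\le2nD+8n\lambda_\ell$.
3. Given such a scan, $q_\ell(\hat\Psi-\Psi)$ is a sum of independent centred terms bounded by 1, with total variance at most $q_\ell\Phi$. Bernstein's inequality gives
$$\Pr(|\hat\Psi-\Psi|\ge nD/8)\le2\exp\Big(-\frac{c\,nq_\ell D^2}{D+\lambda_\ell}\Big)\le2e^{-cBH}.$$
The last step holds because $D^2/(D+\lambda_\ell)$ increases with $D$, and this $c$ is absolute.

The three deviations total $5nD/16$, less than half the gap between the means. By (1) and (2), $nD^2\ge AH/160^2$. So for large $B$ and $A$, the shape $P$ loses with probability at most $K^{-2}$. The same argument applies when the scan comes from a measure close to $Q$.

**Constructing the base classifier:** Fix one test for each unordered finely separated pair. Call $P_i$ *admissible* if it wins all its tests and $D^{\rm co}(\hat P,P_i)<\Delta/4$. Output the label of the first admissible shape, or an arbitrary label if there is none.

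If $P$ is admissible, no differently labelled shape is: such a shape either loses to $P$ or is excluded by (3). By (4) and a union bound, the error probability is at most
$$16/B+32/\sqrt A+1/K\le\delta/10.$$
By Markov's inequality, the true label has $p_y(T)\ge0.9$ with probability at least $1-\delta$ over the scan.

For such a scan and $r\le1/(4q)$, Theorem 1 shows that every $h$ in the definition of certification outputs $y$ on $S(T^*)$ with probability at least $0.9-\delta-1/4>1/2$. The bound on $nq$ completes the proof. ∎

## Appendix C. Proof of Theorem 3

Use labels $\pm1$, and identify a base classifier with its mean $f(z)\in[-1,1]$. Let $\wedge$ denote the minimum of two measures. Define the *common vote*
$$V(T,T^*)=\int f\;d\big(S(T)\wedge S(T^*)\big)\in[-1,1].$$

**Lemma 1.** *If $y$ is certified for $T$ at size $r$ with slack $\delta$, then $yV(T,T^*)\ge2\delta$ for all $T^*\in\Gamma(T,r)$.*

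*Proof.* Write $\mu=S(T)$, $\mu^*=S(T^*)$, $e=1-p_y(T)$ and $a=e+\delta$. Certification says that no $[0,1]$-valued error function $\phi$ has both $\int\phi\,d\mu\le a$ and $\int\phi\,d\mu^*\ge1/2$. Taking $\phi=1/2$ shows that $a<1/2$.

Let $E$ be the set where $\mu^*$ has larger density than $\mu$. Put $x=\mu(E)$. The total mass of $\mu\wedge\mu^*$ is $o=x+\mu^*(E^c)$. Suppose that $o<2a$.

- If $x\ge a$, take $\phi=(a/x)\mathbb I_E$. Since $x\le o$, we have $\int\phi\,d\mu^*=a(1-o+x)/x\ge a/o>1/2$.
- If $x<a$, take $\phi=1-\frac{1-a}{1-x}\mathbb I_{E^c}$. Then $\int(1-\phi)\,d\mu^*=(1-a)\frac{o-x}{1-x}\le(1-a)o\le2a(1-a)\le1/2$.

In both cases $\int\phi\,d\mu=a$, a contradiction. Thus $o\ge2a$, and $yV\ge o-2e\ge2\delta$. ∎

For a function $h$ of a uniform bit, let $\mathsf U_\rho h=\rho h+(1-\rho)\mathbb Eh$. The Bonami–Beckner inequality [19] states that $\|\mathsf U_\rho h\|_{t'}\le\|h\|_t$ whenever $1<t\le t'$ and $0\le\rho\le\sqrt{(t-1)/(t'-1)}$.

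**Lemma 2.** *Let $t\ge4$ and $\rho_1,\dots,\rho_m\in[0,1]$. Independently for each $j$, draw a uniform sign $\theta_j$, then a sign $b_j$ with conditional mean $\rho_j\theta_j$. Obtain $b_j'$ by flipping $b_j$ with probability*
$$\alpha_j=\frac{2\rho_j^2}{\rho_j^2+t-1}\le\frac{3\rho_j^2}{t}.$$
*Then all $h_0,h_1,h_2\ge0$ on $\{\pm1\}^m$ satisfy*
$$\mathbb E[h_0(\theta)h_1(b)h_2(b')]\le\|h_0\|_t\|h_1\|_2\|h_2\|_2 .$$

*Proof.* First let $m=1$. If $\rho=0$, then $b'=b$ is independent of $\theta$, and Cauchy–Schwarz and Jensen's inequality suffice.

Otherwise put $t_1=1+(t-1)/\rho^2\ge4$, $t_2=2t_1/(t_1-2)$ and $\tau=1-2\alpha=1-4/t_1$. Condition on $b$ and apply Hölder's inequality. The expectation is at most
$$\|\mathsf U_\rho h_0\|_{t_1}\|h_1\|_2\|\mathsf U_\tau h_2\|_{t_2}.$$
Bonami–Beckner applies to both outer factors, because $\rho^2=(t-1)/(t_1-1)$ and $\tau^2\le1-4/(t_1+2)=1/(t_2-1)$.

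For general $m$, apply this case to the last coordinate with the others fixed. Then apply induction to the three resulting partial norms. ∎

**Constructing a random task:** Let $s$ be even, and put $m=s^d/2$ and $\beta=8\Delta s$. We will choose $s$ so that
$$m\ge24H,\qquad\beta\le1/2. \tag{5}$$
Divide the cube into $s^d$ cells. Group them into $m$ pairs, each with a $+$ side and a $-$ side. Place a sphere of radius $1/(4s)$ at the centre of every cell.

For $\theta\in\{\pm1\}^m$, a point from the shape $P_\theta$ chooses a uniform pair $j$, a side with mean $\beta\theta_j$, and a uniform position on that sphere. Distinct spheres are at distance at least $1/(2s)$. So if $\theta$ and $\theta'$ differ in at least $m/4$ coordinates, then
$$W_1(P_\theta,P_{\theta'})\ge\frac\beta4\cdot\frac1{2s}=\Delta.$$

Draw $\theta^1,\dots,\theta^K$ and $y_1,\dots,y_K$ uniformly and independently. By Hoeffding's inequality, they fail to form a $(K,\Delta)$-task with probability at most $K^2e^{-m/8}\le1/K$.

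**Representing a scan by hidden bits:** A *representation* is a random object $\omega$, independent of $\theta$, that specifies for each pair $j$:

- a number $\rho_j\in[0,1]$;
- two equally long lists of points $X_j^+$ and $X_j^-$, differing in at most $\kappa_j$ entries.

Given $(\omega,\theta)$, let the signs $b_j$ be independent with means $\rho_j\theta_j$. We require that, given $\theta$, the cloud $T_b=\bigcup_jX_j^{b_j}$ is distributed as a scan of $P_\theta$. The *cost* is $\Lambda=\mathbb E\sum_j\rho_j^2\kappa_j$. We use two representations.

*Representation I.* Each point draws its pair and its position on the sphere, and is marked with probability $\beta$. Unmarked points draw a fair side. The list $X_j^\pm$ puts the marked points of pair $j$ on side $\pm$. Here $\rho_j=1$ and $\Lambda=\beta n$.

*Representation II, for $m\ge n$.* Each point draws its pair and its position. Let $\kappa_j$ be the number of points in pair $j$, and put $\rho_j=\min\{1,\beta\kappa_j\}$.

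For a nonempty pair, let $\pi_\pm$ be the law of $\kappa_j$ independent signs with mean $\pm\beta$, and let $\bar\pi=(\pi_++\pi_-)/2$. Then
$$\pi_\pm=(1\pm\varphi)\bar\pi,\qquad\varphi(\sigma)=\tanh\Big(\operatorname{artanh}(\beta)\sum_i\sigma_i\Big).$$
The function $\varphi$ has mean zero under $\bar\pi$, and $|\varphi|\le\rho_j$. Draw the sides of $X_j^\pm$ from the probability law $(1\pm\varphi/\rho_j)\bar\pi$. Averaging over $b_j$ gives $(1+\theta_j\varphi)\bar\pi=\pi_{\theta_j}$, as required.

Since $\kappa_j\sim\mathrm{Bin}(n,1/m)$ and $n\le m$, we have $\mathbb E\kappa_j^3\le5n/m$. Hence $\Lambda\le5\beta^2n$.

**Bounding the moments of the common vote:** Fix a representation. Put $t=H/C_1$, where $C_1=C_1(\delta)$ is chosen below and $A\ge4C_1$. The attack replaces $T_b$ by $T_{b'}$, with $b'$ as in Lemma 2. It only modifies points. For every $\theta$,
$$\mathbb E\,\eta(T_b,T_{b'})\le3C_1\Lambda/H. \tag{6}$$

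Fix $\omega$ and an integer $\nu\ge1$. Let $\bar\mu$ be the average over all $b$ of the product measures $S(T_b)^{\otimes\nu}$, and let $w_b$ be their densities with respect to $\bar\mu$. Thus $\mathbb E_bw_b(z)=1$ for almost every $z$.

The measure $(S(T_b)\wedge S(T_{b'}))^{\otimes\nu}$ has density at most $\min\{w_b,w_{b'}\}$. Let $a_\theta(z)$ be the conditional mean of this density given $\theta$. For uniform $\theta$, the vector $b$ is uniform, so $\mathbb E_\theta a_\theta(z)\le1$.

By Markov's inequality, $G_z=\{\theta:a_\theta(z)>\sqrt K\}$ has measure at most $K^{-1/2}$. Lemma 2 gives
$$\mathbb E_\theta\big[a_\theta(z)\mathbb I_{G_z}\big]\le\mathbb E\Big[\mathbb I_{G_z}(\theta)\sqrt{w_b(z)}\sqrt{w_{b'}(z)}\Big]\le K^{-1/(2t)} .$$
Also $\mathbb E_\theta[a_\theta(z)^2\mathbb I_{G_z^c}]\le\sqrt K$.

Now average over the random task. Use the triangle inequality on $G_z$. On its complement, use the second moment and the independence of the labels. This gives
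$$\mathbb E\Big|\frac1K\sum_iy_ia_{\theta^i}(z)\Big|\le K^{-1/(2t)}+K^{-1/4}\le2e^{-C_1/2}.$$
Define
$$\xi_\nu=\mathbb E_\omega\int\Big|\frac1K\sum_iy_ia_{\theta^i}\Big|\,d\bar\mu .$$
This depends on the task but not on the base classifier, and $\mathbb E\xi_\nu\le2e^{-C_1/2}$.

The power $V(T_b,T_{b'})^\nu$ is the integral of $f(z_1)\cdots f(z_\nu)$ against $(S(T_b)\wedge S(T_{b'}))^{\otimes\nu}$. Therefore, simultaneously for all $f$,
$$\Big|\frac1K\sum_iy_i\,\mathbb E\big[V(T_b,T_{b'})^\nu\mid\theta=\theta^i\big]\Big|\le\xi_\nu. \tag{7}$$

**Bounding the certified accuracy:** By Weierstrass's theorem, there is an odd polynomial $\psi(x)=\sum_\nu c_\nu x^\nu$, depending only on $\delta$, with $|\psi|\le1$ on $[-1,1]$ and $\psi\ge1-\delta/4$ on $[2\delta,1]$. Choose $C_1$ so that $2e^{-C_1/2}\sum_\nu|c_\nu|\le\delta/8$.

With probability at least $1/2$, the random task satisfies $\sum_\nu|c_\nu|\xi_\nu\le\delta/4$. Since $1/K<1/2$, we can fix a $(K,\Delta)$-task with this property. For any $f$ and uniform $i$, oddness and (7) give $\mathbb E\,\psi(y_iV)\le\delta/4$.

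Let $r\ge12C_1\Lambda/(\delta H)$. Let $x$ be the probability that $y_i$ is certified for $T_b$ at size $r$ and that $\eta(T_b,T_{b'})\le r$. By (6), $x\ge CA_r-\delta/4$. By Lemma 1,
$$\delta/4\ge\mathbb E\,\psi(y_iV)\ge x(1-\delta/4)-(1-x)\ge2x-1-\delta/4 .$$
Hence $CA_r\le1/2+\delta/2$ for every $r\ge C\Lambda/H$.

**Choosing the resolution:** For Representation I, let $s$ be the least even integer at least $(48H)^{1/d}$. Then $s\le6H^{1/d}$ and $8\varepsilon\le\beta\le48\varepsilon$, so (5) holds. The conclusion applies for $r\ge Cn\varepsilon/H$.

Suppose next that $\Delta n^{1/d}\le1/64$. For Representation II, let $s$ be the least even integer at least $(2n)^{1/d}$. Then $m\ge n\ge24H$ and $\beta\le32\Delta n^{1/d}\le1/2$. The conclusion applies for $r\ge Cn\Delta^2n^{2/d}/H$. We use whichever representation corresponds to the larger term of $k^*$.

If instead $\Delta n^{1/d}>1/64$, the second term of $k^*$ is at most $4096H\le4096H/\varepsilon$, and Representation I suffices. ∎

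## Appendix D. Proof of Theorem 4

**Part (a):** Take $k=\lceil BH/\varepsilon^2\rceil$, which is at most $n/2$ for large $A$. A $k$-point subsample of a scan consists of $k$ independent points from the shape.

Use the base classifier of Appendix B with two changes. First, let $\hat P$ be the empirical measure of the subsample. Then $\mathbb E\,D^{\rm co}(\hat P,P)\le4\Delta/\sqrt B$. Second, test a finely separated pair by the fraction of points in the voxels where $P(v)>Q(v)$, thresholded at the midpoint of its two means. These means differ by $D/2$, so Hoeffding's inequality and (2) bound the error by $e^{-kD^2/8}\le K^{-2}$.

As before, $p_y(T)\ge0.9$ with probability at least $1-\delta$. Let $r\le n/(4k)$, $T^*\in\Gamma(T,r)$ and $M=\max\{n,|T^*|\}$. The two subsample laws share mass at least
$$\binom{M-r}k\Big/\binom Mk\ge1-rk/n\ge3/4.$$
So such a scan is certified at size $r$.

**Part (b):** Use the random task of Appendix C with the first choice of $s$. Put $k_0=\lfloor H/(2\beta^2)\rfloor=\Theta(k_{\rm PG})$. Let $\xi$ be the $L^1$ norm of the signed measure $K^{-1}\sum_iy_iP_{\theta^i}^{\otimes k_0}$.

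Relative to the shape with fair sides, the density of $P_\theta$ has second moment $1+\beta^2$. By Cauchy–Schwarz and independence of the labels,
$$\mathbb E\xi\le\sqrt{(1+\beta^2)^{k_0}/K}\le K^{-1/4}. \tag{8}$$
Fix a $(K,\Delta)$-task with $\xi\le4K^{-1/4}$. On it, no classifier using at most $k_0$ independent points has accuracy above $1/2+2K^{-1/4}$. This also shows that the condition on $n$ in (1) is necessary up to its constant.

The points of a scan are almost surely distinct. Replace $r$ of them by new points, and put $o=\binom{n-r}k/\binom nk\le e^{-rk/n}$. If $r>n$, replace all of them and put $o=0$. Consider the classifier that behaves as follows:

- It outputs $y$ on subsamples containing a removed point.
- It outputs $-y$ on subsamples containing a new point.
- On common subsamples, it outputs $y$ with probability $(p_y-1+o)_+/o$.

As in the tightness argument of [1], this classifier shows that certification, even with zero slack, requires
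$$p_y(T)-\tfrac12>1-o. \tag{9}$$
In particular $o>1/2$, so $rk/n<\ln2$.

With slack $\delta$, a certified scan has $p_y(T)>1/2+\delta$. For some $J=J(\delta)$, the majority of $J$ independent subsample votes is then correct with probability at least $1-\delta/2$. These votes use at most $Jk$ points of the scan, whose indices are independent of the points.

If $r\ge Jn/k_0$ and $CA_r>0$, then $Jk\le k_0$. Therefore $(1-\delta/2)CA_r\le1/2+2K^{-1/4}$, which gives $CA_r\le1/2+\delta$ for large $A$.

**Part (c):** Let $\mathcal F$ consist of the maps $\theta\mapsto\int\phi\,dP_\theta^{\otimes k_0}$ with $|\phi|\le1$. Let $\chi(x)$ be $2k_0x$ clipped to $[-1,1]$.

The contraction principle [20] says that composing a class with a $\lambda$-Lipschitz map fixing 0 multiplies the expected supremum of its Rademacher sums by at most $\lambda$. With (8), it gives
$$\mathbb E\sup_{u\in\mathcal F}\frac1K\sum_iy_i\chi(u(\theta^i))\le2k_0K^{-1/4}\le2He^{-H/4+2H/A}\le\delta/2 .$$
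Here we used $k_0\le H/\Delta^2$ and $H\ge A\ln(1/\Delta)$. The supremum is nonnegative, so we can fix a $(K,\Delta)$-task on which it is at most $\delta$. Then, for every $u\in\mathcal F$, at most a fraction $1/2+\delta/2$ of the shapes satisfy $y_iu(\theta^i)\ge1/(2k_0)$.

Let $r\ge n/k_0$. By (9), we may assume $rk/n<\ln2$, so $k\le k_0$. Put $F(T)=\mathbb E[f(S(T))\mid T]$. By (9), a certified scan has
$$yF(T)>2(1-e^{-rk/n})\ge rk/n\ge1/k_0.$$
The function $F$ is a U-statistic of order $k$ with kernel in $[-1,1]$, so its variance is at most $k/n$ [21]. Its mean $u(\theta)$ belongs to $\mathcal F$. Chebyshev's inequality gives
$$\Pr\Big(|F-u|\ge\frac{rk}{2n}\Big)\le\frac{4n}{r^2k}\le\frac{4k_0^2}n\le\frac\delta2,$$
where the last step uses $n\ge Ak_{\rm PG}^2$. Outside this event, certification forces $y_iu(\theta^i)\ge1/(2k_0)$. Hence $CA_r\le1/2+\delta$. ∎
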